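# Polynomially many best-response queries suffice in smooth strongly monotone games with low-dimensional or minor agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** An external observer seeks the Nash equilibrium of a game with private costs and constraints. It may only announce action profiles and collect exact best responses. Strong monotonicity makes this problem easy when gradients are available, but it does not make best-response dynamics converge. We give a deterministic scheme that converges from any initial profile in every strongly monotone game with a Lipschitz pseudo-gradient, uniformly continuous own-action Hessians and arbitrary private convex constraints. Shared constraints are excluded.

Call an agent *minor* if its own reaction has a small Lipschitz constant, and let $d$ be the largest decision dimension of the remaining agents. For fixed $d$ and Lipschitz Hessians, the number of query rounds is polynomial in the condition number and in the initial distance scaled by that Lipschitz constant. It is logarithmic in the number of agents and in the inverse accuracy. The bound is exponential in $d$, and $d=0$ for sufficiently large aggregative games of any dimension. With affine surrogates, the scheme extends to smooth unconstrained uniform P-games, at an extra cost polynomial in the total dimension. For scalar actions in the monotone setting, we also prove that damped best responses with a small rate limit converge globally, whereas damping alone can fail.

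## I. Introduction

The coordinator of a population of self-interested agents rarely knows their costs. It can often ask a simpler question: what would you do if the others acted in this way? Fabiani and Bemporad [1] asked whether such queries suffice to find an equilibrium. They proposed fitting affine surrogates of the reactions and querying their fixed point. Their guarantee presupposes that the surrogate parameters converge, and it does not bound the number of queries.

Some structure is needed, since fixed points of general Lipschitz maps require exponentially many evaluations [2]. The standard structure in multi-agent control is strong monotonicity, under which projected gradient play converges linearly [3]. A best response, however, is not a gradient. Even without constraints, it reveals the gradient only after multiplication by an unknown matrix that varies with the profile, and this can destroy monotonicity. We therefore ask: *can the equilibrium of a strongly monotone game with many agents be learned from polynomially many best responses?*

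### A. Motivating example: three agents that damping cannot settle

Consider three agents with scalar actions, indices modulo 3, and costs

$$J_i(x)=\tfrac{1+\lambda^2}{2}x_i^2+2x_ix_{i+1}+\lambda\,\Phi(3x_1+7x_3). \tag{1}$$

Here $\lambda>0$ is small and $\Phi$ is smooth and convex. Its derivative $\varphi=\Phi'$ vanishes on $(-\infty,11]$, is positive on $(11,\infty)$ and is constant on $[12,\infty)$. The game is strongly monotone, with equilibrium $0$.

Suppose that every agent repeatedly moves a fraction $\eta$ of the way to its best response. For $\eta\ge\lambda^2$ the equilibrium is unstable. For $\eta<\lambda^2$ some trajectories never approach it (Proposition 4.6). No choice of damping solves even this small game.

### B. Related work

The approach of [1] was extended to corrupted answers, with asymptotic guarantees, in [4]. Monotone surrogates of parametric games are learned in [5]. Cutting planes are used in [6] for utilities that are linear in known features. We assume no parametric form.

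Best-response iterations are known to converge under contraction or potential structure [7], [8], [9], and in continuous time for zero-sum games [10]. The corrected schemes of [11] use additional conditions on how the costs are coupled. Proximal schemes cover monotone games [7], but the agents must then solve modified problems.

The closest recent work is [12]. It proves that the equilibrium of a twice continuously differentiable strongly monotone game is locally stable under continuous best-response dynamics. It also constructs smooth strongly monotone games with an attracting periodic orbit. Our Lemma 3.3 is a quantitative discrete-time counterpart of the first fact, and (1) illustrates the second. To our knowledge, no polynomial bound on unmodified best-response queries was available for general smooth strongly monotone games, even with scalar actions.

Several ingredients are classical. Satisfying equilibrium conditions one at a time goes back to variable-dimension methods [13], and it underlies the gradient-based path following of [14], [15]. Nested searches over subproblems, as in [16], multiply the cost with each added variable. We use predictor–corrector continuation [17], so that the costs add. The error bound in Lemma 3.1 adapts the natural-residual bound in [3]. Our Lyapunov functions are variants of the regularized gap function [18] and of functions used for projection networks [19], stable games [20] and saturated gradient play [21].

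### C. Summary of contributions and paper organization

The observer cannot change an agent's cost, but it can *freeze* the agent by ignoring its answers. The others then play a subgame that inherits the conditioning of the whole game. We travel through equilibria of such subgames, releasing the least dissatisfied agents first. For games without shared constraints, we obtain:

i) A globally convergent scheme for strongly monotone games with uniformly continuous own-action Hessians (Theorem 4.2). For Lipschitz Hessians its cost is polynomial whenever the agents that are not minor have bounded dimension.

ii) An extension to unconstrained uniform P-games with Lipschitz Jacobian (Theorem 4.3). Its local step is the fit-and-solve step of [1], applied to fresh samples.

iii) In the setting of i) and in any dimension, a bound with no exponential term for satisfying all but a bounded number of agents (Corollary 4.4).

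iv) In the setting of i) with scalar actions, a memoryless and uncoupled rule that converges globally: damped best response with a rate limit (Theorem 4.5).

Section II formulates the problem and Section III gives the local tools. Section IV contains the main results, and Section V discusses their scope. All proofs are in the Appendix.

*Notation.* Norms are Euclidean or induced, except for $\|\cdot\|_1$, and $\|v\|_D^2=v^\top Dv$. For a set $S$ of agents, $x_S$ stacks their blocks and $x_{-S}$ stacks the others. We write $[t]_+=\max\{t,0\}$ and $\ln_+t=[\ln t]_+$. The map $\operatorname{sat}_\theta$ projects onto $[-\theta,\theta]$. For convex $h$, $\partial h$ is the subdifferential and $\operatorname{prox}_h$ the proximal map. The letter $C$ denotes an absolute constant.

## II. Learning problem

### A. Mathematical formulation

Agent $i\in\mathcal N=\{1,\dots,N\}$ controls $x_i\in\mathbb R^{n_i}$, and $n=\sum_in_i$. The observer knows closed convex sets $\Omega_i\subseteq\mathbb R^{n_i}$ with nonempty interior, possibly the whole space. In one *round* it announces $x\in\Omega=\prod_i\Omega_i$ and receives all the reactions

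$$f_i(x_{-i})=\operatorname*{argmin}_{y}\ J_i(y,x_{-i})+h_i(y).$$

It thus learns the residuals $r_i(x)=x_i-f_i(x_{-i})$. The zeros of $r$ are the Nash equilibria, called stationary action profiles in [1].

**Standing Assumption 2.1.** Each $h_i$ is proper, closed and convex, with domain in $\Omega_i$. Each $J_i$ is twice continuously differentiable in $x_i$, with gradient $F_i(x)$ and Hessian $D_i(x)$. The pseudo-gradient $F=(F_i)_{i\in\mathcal N}$ is $L$-Lipschitz on $\Omega$. □

The term $h_i$ holds the private constraints and any nonsmooth private cost. We work under either of the following assumptions, with $\mu>0$ and $\kappa=L/\mu$.

**Assumption 2.2** (Monotone games). For all $x,y\in\Omega$,

$$\langle F(x)-F(y),x-y\rangle\ge\mu\|x-y\|^2 .$$

Moreover, there is $\rho>0$ such that, for every $i$,

$$\|D_i(x)-D_i(y)\|\le\frac{\mu}{8\kappa}\quad\text{whenever }\|x-y\|\le\rho. \tag{2}$$

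□

Such a $\rho$ exists if the $D_i$ are uniformly continuous, for instance if they are continuous and $\Omega$ is compact. If they are $H$-Lipschitz, one can take $\rho=\mu/(8\kappa H)$.

**Assumption 2.3** (P-games). We have $\Omega=\mathbb R^n$ and $h_i=0$. The Jacobian of $F$ exists and is $H$-Lipschitz, with $H>0$. For all $x,y$,

$$\sum_{i}\big[\langle F_i(x)-F_i(y),x_i-y_i\rangle\big]_+\ge\mu\|x-y\|^2. \tag{3}$$

□

Inequality (3) holds for strongly monotone maps and for uniform P-functions [3], which need not be monotone. Under either assumption, $\mu I\preceq D_i\preceq LI$, so the reactions are single-valued.

**Definition 2.4** (Minor agents). Agent $i$ is *minor* if $f_i$ is $1/(32\kappa)$-Lipschitz. We let $d$ be the largest $n_i$ among the agents that are not minor, with $d=0$ if all are minor. □

This condition concerns one agent at a time. Many minor agents can be strongly coupled as a group, so $f$ need not be a contraction.

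The observer knows $\kappa$, together with $\rho$ under Assumption 2.2 or $H/\mu$ under Assumption 2.3. It starts from any $x^0\in\Omega$. It need not know which agents are minor, nor the distance $R=\|x^0-x^\star\|$ to the equilibrium $x^\star$.

### B. Applications

*1) Games with few variables per agent.* In oligopoly, contest and network models, each agent typically chooses one or a few quantities. Then $d\le\max_in_i$ is bounded, whatever the interaction pattern.

*2) Large aggregative games.* Suppose that $F_i(x)=G_i(x_i,\frac1N\sum_jx_j)$, with $G_i$ being $\ell$-Lipschitz in its second argument. Strong convexity gives

$$\|f_i(x_{-i})-f_i(y_{-i})\|\le\frac{\ell}{\mu\sqrt N}\|x_{-i}-y_{-i}\| .$$

Hence $d=0$ once $N\ge(32\kappa\ell/\mu)^2$, however large the individual decision vectors are.

## III. Preliminary results

The first result says that residuals measure the distance to equilibrium in every subgame, with constants independent of its size.

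**Lemma 3.1.** Let Assumption 2.2 or 2.3 hold. For each $S\subseteq\mathcal N$ and $x\in\Omega$, exactly one profile $\pi_S(x)\in\Omega$ agrees with $x$ outside $S$ and has $r_S=0$. For all $x,y\in\Omega$,

$$\frac1{4\kappa}\|x-\pi_S(x)\|\le\|r_S(x)\|\le3\kappa\|x-\pi_S(x)\|, \tag{4}$$

$$\|\pi_S(x)-\pi_S(y)\|\le\kappa\|x_{-S}-y_{-S}\|. \tag{5}$$

In particular, $x^\star=\pi_{\mathcal N}(x)$ exists and is unique. □

**Definition 3.2.** A *corrector* of radius $\zeta$ and cost $M$ takes $S$ and $x$ with $\|x-\pi_S(x)\|\le\zeta$. In at most $M$ rounds it returns $x'\in\Omega$ with $x'_{-S}=x_{-S}$ and $\|x'-\pi_S(x)\|\le\frac12\|x-\pi_S(x)\|$. □

From now on, $K=4\kappa$.

**Lemma 3.3.** Let Assumption 2.2 hold and put $\eta=1/(8\kappa^2)$. Let $p=\pi_S(x)$ with $\|x-p\|\le\rho/(4\kappa^2)$. After $k$ updates $x_S\leftarrow x_S-\eta r_S(x)$, the distance to $p$ is at most $\kappa e^{-k/(20\kappa^4)}$ times its initial value. This gives a corrector with

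$$\zeta=\rho/(4\kappa^2),\qquad M=\lceil20\kappa^4\ln(2\kappa)\rceil .$$

□

Without monotonicity, we use affine surrogates instead.

**Lemma 3.4.** Let Assumption 2.3 hold. Given $x$, put $t=\|r_S(x)\|$, and return $x$ if $t=0$. Otherwise, interpolate $f_S$ by an affine function of $x_S$, using $x$ and the points obtained by adding $t$ to one coordinate of $x_S$. Replace $x_S$ by the fixed point of this function. This is a corrector with

$$\zeta=\mu/(6\sqrt n\,K^6H),\qquad M=n+1 .$$

□

## IV. Active learning procedure and main results

### A. Algorithm description

Fix a corrector and put $\tau=\zeta/K$ and $\delta=\zeta/(4K^2)$. The agents in $S$ are *released* and the others are *frozen*. A profile is *$S$-settled* if $\|x-\pi_S(x)\|\le\delta$. We use two subroutines.

- $\mathrm{Settle}(S,x)$ applies the corrector $\lceil\log_2(4K^2)\rceil$ times.
- $\mathrm{Move}(S,x,i,y)$ slides the action of a frozen agent $i$ to $y$ in $\lceil2\|y-x_i\|/\tau\rceil$ equal steps. It calls Settle after each step.

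For $\psi>0$, the *candidates* for agent $i$ at $x$ form a list that begins with $f_i(x_{-i})$. It continues with the projections onto $\Omega_i$ of a $\psi/(4K^2)$-net of the ball of radius $K\psi$ around $x_i$. By the usual volume bound, this net can be chosen inside the ball with at most $(1+8K^3)^{n_i}$ points.

> **Algorithm 1: Progressive release**
>
> **Initialization:** $x=x^0$, $S=\emptyset$.
>
> **While $S\ne\mathcal N$:**
>
> 1. Query $r(x)$. List the frozen agents $i_1,i_2,\dots$ by increasing $\|r_i(x)\|$. Let $b\ge0$ be the largest index with $\|r_{S\cup\{i_1,\dots,i_b\}}(x)\|\le\tau$.
> 2. If $b=0$, put $i=i_1$ and $b=1$. Then repeat the following while $\psi:=\|r_{S\cup\{i\}}(x)\|>\tau$. For each candidate $y$ in turn, compute $x'=\mathrm{Move}(S,x,i,y)$ and query $r(x')$. Replace $x$ by the first $x'$ with $\|r_{S\cup\{i\}}(x')\|\le\psi/2$.
> 3. Add $i_1,\dots,i_b$ to $S$ and set $x\leftarrow\mathrm{Settle}(S,x)$.
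>
> **Termination:** apply the corrector $\lceil[\log_2(\delta/\varepsilon)]_+\rceil$ more times and return $x$.

The total residual stays bounded along the way, because subgame equilibria stay near $x^\star$ by (5). While many agents are frozen, a fixed fraction of them must therefore be almost satisfied, and they can be released together. Only the last few agents may need the search in Step 2. That search takes place in the action space of one agent, while the released agents are kept near equilibrium.

### B. Complexity analysis

**Proposition 4.1.** Let Assumption 2.2 or 2.3 hold, and let a corrector of radius $\zeta$ and cost $M$ be given. Put

$$a=1+2K^3R/\zeta,\qquad M'=M\lceil\log_2(4K^2)\rceil+1 .$$

Algorithm 1 returns $x$ with $\|x-x^\star\|\le\varepsilon$ in at most

$$M'a^2\big(2\ln N+25K(9K^3)^d\big)+M\lceil[\log_2(\delta/\varepsilon)]_+\rceil$$

rounds. Step 2 is entered only when fewer than $a^2$ agents are frozen. □

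Inserting the two correctors gives the main results.

**Theorem 4.2.** Under Assumption 2.2, Algorithm 1 with the corrector of Lemma 3.3 finds $x$ with $\|x-x^\star\|\le\varepsilon$, from any $x^0\in\Omega$, in at most

$$C\kappa^4\ln^2(2\kappa)\left[\Big(1+\frac{\kappa^5R}{\rho}\Big)^2\Big(\ln N+(9\kappa)^{3d+1}\Big)+\ln_+\frac\rho\varepsilon\right]$$

rounds. □

For $H$-Lipschitz Hessians, $R/\rho=8\kappa HR/\mu$. For fixed $d$, the bound is then polynomial in $\kappa$ and $HR/\mu$, and logarithmic in $N$ and $1/\varepsilon$.

**Theorem 4.3.** Under Assumption 2.3, Algorithm 1 with the corrector of Lemma 3.4 finds $x$ with $\|x-x^\star\|\le\varepsilon$, from any $x^0$, in at most

$$Cn\ln(2\kappa)\left[\Big(1+\frac{\sqrt n\,\kappa^9HR}{\mu}\Big)^2\Big(\ln N+(9\kappa)^{3d+1}\Big)+\ln_+\frac{\mu}{H\varepsilon}\right]$$

rounds. □

The exponential term is spent entirely on the last few agents.

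**Corollary 4.4.** Under Assumption 2.2 and for arbitrary dimensions $n_i$, the observer can find $x$ and $S$ with

$$\|r_S(x)\|\le\varepsilon,\qquad |\mathcal N\setminus S|<(1+512\kappa^5R/\rho)^2 .$$

The number of rounds is bounded as in Theorem 4.2, with $(9\kappa)^{3d+1}$ replaced by $1$. □

### C. Scalar agents need no observer

With scalar actions, a rate limit can replace the release schedule. Each agent then needs only its own action and its own best response.

**Theorem 4.5.** Let Assumption 2.2 hold with $n_i=1$ for all $i$. Let $\eta=1/(8\kappa^2)$ and $0<\theta\le\rho/\sqrt N$. Take any $x^0$ that admits subgradients $\xi_i\in\partial h_i(x_i^0)$, and iterate

$$x_i^{k+1}=x_i^k+\eta\operatorname{sat}_\theta\big(f_i(x^k_{-i})-x_i^k\big),\qquad i\in\mathcal N. \tag{6}$$

Then

$$\|x^k-x^\star\|\le\theta\,e^{-(k-k_0)/(20\kappa^4)}\quad\text{for all }k\ge k_0:=\left\lceil\frac{5120\,\kappa^8\|F(x^0)+\xi\|_1}{\mu\theta}\right\rceil .$$

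□

The condition on $x^0$ holds for every feasible profile if the $h_i$ are indicator functions. It also holds for any profile of reactions. The saturation in (6) cannot be removed.

**Proposition 4.6.** For all small $\lambda>0$, game (1) satisfies Assumption 2.2. Yet for no $\eta\in(0,1]$ is its equilibrium globally asymptotically stable under $x\leftarrow x-\eta r(x)$. □

## V. Technical discussion

### A. Only the reactions matter

Both methods see nothing but the maps $f_i$. The guarantees therefore hold for any game that has the same reactions as one satisfying our assumptions. This covers costs multiplied by unknown positive weights, or composed with strictly increasing functions that may depend on $x_{-i}$. The pseudo-gradient of such a game need not be monotone.

### B. What the bounds do not say

The logarithmic dependence on $N$ holds for fixed $\kappa$ and $R/\rho$. If every agent starts at distance of order one from its equilibrium action, then $R$ is of order $\sqrt N$, and the bound is polynomial in $N$.

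We assume exact reactions, a positive $\mu$, regular own-action Hessians and no shared constraints. In particular, the generalized Nash problems of [1] are not covered. We prove no lower bounds on the number of queries and report no experiments. The exponents are not optimized, and the constants are too conservative to be read as tuning advice.

## VI. Conclusion and outlook

In a smooth strongly monotone game, the failure of best-response dynamics does not make a large population hard to solve. Releasing agents progressively finds the equilibrium in polynomially many rounds, provided that each agent is low-dimensional or minor. With scalar actions, a rate limit already restores global convergence. Natural next steps are shared constraints, games that are monotone but not strongly so, and noisy reactions.

## Appendix: Technical proofs

We repeatedly use the identity

$$F_i(f_i(x_{-i}),x_{-i})=F_i(x)-\bar D_i\,r_i(x), \tag{7}$$

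where $\bar D_i$ is the average of $D_i$ on the segment from $x$ to $(f_i(x_{-i}),x_{-i})$.

### Proof of Lemma 3.1

For $i\in S$, the equation $r_i(x)=0$ means $-F_i(x)\in\partial h_i(x_i)$. Under Assumption 2.2, the solutions with $x_{-S}$ fixed are the fixed points of

$$x_S\mapsto\big(\operatorname{prox}_{th_i}(x_i-tF_i(x))\big)_{i\in S},\qquad t=\mu/L^2 .$$

This map is a contraction of $\prod_{i\in S}\Omega_i$.

Under Assumption 2.3, inequality (3) gives $\|F_S(x)-F_S(y)\|\ge\mu\|x-y\|$ whenever $x_{-S}=y_{-S}$. Thus $x_S\mapsto F_S(x)$ is injective with closed range. Its range is open by invariance of domain, so it is a bijection. In both cases $\pi_S$ is well defined.

To prove (4), put $g_i(x)=x_i-\operatorname{prox}_{h_i/L}(x_i-F_i(x)/L)$. The map $y\mapsto\operatorname{prox}_{h_i/L}(y-F_i(y,x_{-i})/L)$ is $(1-1/\kappa)$-Lipschitz on $\Omega_i$ and fixes $f_i(x_{-i})$. Hence

$$\|r_i(x)\|/\kappa\le\|g_i(x)\|\le2\|r_i(x)\| .$$

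Let $p=\pi_S(x)$, $e=x-p$ and $\Delta=F(x)-F(p)$. Since $g$ is 3-Lipschitz and $g_S(p)=0$, the upper bound in (4) follows.

For $i\in S$ we have $Lg_i-F_i(x)\in\partial h_i(x_i-g_i)$ and $-F_i(p)\in\partial h_i(p_i)$. Monotonicity of $\partial h_i$ gives $\langle Lg_i-\Delta_i,e_i-g_i\rangle\ge0$, so

$$\langle\Delta_i,e_i\rangle\le\|g_i\|\,(L\|e_i\|+\|\Delta_i\|).$$

Also $e_i=0$ outside $S$. By (3) and Cauchy–Schwarz, $\mu\|e\|^2\le2L\|g_S\|\|e\|$. This gives the lower bound in (4).

For (5), let $p=\pi_S(x)$ and $p'=\pi_S(y)$. Monotonicity of $\partial h_i$ gives $\langle F_i(p)-F_i(p'),p_i-p_i'\rangle\le0$ for $i\in S$. Only frozen agents contribute to (3), whence $\mu\|p-p'\|^2\le L\|p-p'\|\,\|x_{-S}-y_{-S}\|$. ∎

### Proof of Lemma 3.3

All vectors are restricted to the blocks in $S$, and $h=\sum_{i\in S}h_i$. Let $D$ be block diagonal with blocks $D_i(p)$. Define

$$\tilde h(z)=h(p+z)-h(p)+\langle F(p),z\rangle,\qquad \phi(w)=\max_z\big\{\langle w,z\rangle-\tfrac12\|z\|_D^2-\tilde h(z)\big\}.$$

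Since $\tilde h\ge0=\tilde h(0)$, we have $0\le\phi(w)\le\frac12\|w\|_{D^{-1}}^2$. Let $z(w)$ be the maximizer. Strong concavity of the maximand gives

$$\phi(w+w')\le\phi(w)+\langle z(w),w'\rangle+\tfrac12\|w'\|^2_{D^{-1}}. \tag{8}$$

With $e=x-p$ and $\Delta=F(x)-F(p)$, put $W(x)=\phi(De-\Delta)+\langle\Delta,e\rangle$. Then

$$\mu\|e\|^2\le W(x)\le\tfrac12\|e\|_D^2+\tfrac12\|\Delta\|_{D^{-1}}^2\le\mu\kappa^2\|e\|^2. \tag{9}$$

Suppose that $\|e\|\le\rho/(4\kappa)$. Let $z=z(De-\Delta)$ and $v=e-z$. Optimality gives $Dv-\Delta\in\partial\tilde h(z)$, while $0\in\partial\tilde h(0)$. Hence $\langle Dv-\Delta,z\rangle\ge0$, that is,

$$\langle Dz+\Delta,v\rangle\ge\langle\Delta,e\rangle\ge\mu\|e\|^2. \tag{10}$$

We next compare $v$ with the true residual $r=r_S(x)$. By (7), $\bar Dr-\Delta\in\partial\tilde h(e-r)$. Monotonicity gives $\langle Dv-\bar Dr,r-v\rangle\ge0$, and so $\mu\|r-v\|\le\|(D-\bar D)r\|$. By (4), the segments defining $\bar D$ lie within $(1+3\kappa)\|e\|\le\rho$ of $p$. Thus (2) yields

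$$\|r-v\|\le\|r\|/(8\kappa). \tag{11}$$

Let $s=-\eta r$ and $q=F(x+s)-F(x)$. Then $\|q\|\le\eta L\|r\|$ and $\langle q,r\rangle\le-\eta\mu\|r\|^2$. Applying (8) with $w'=Ds-q$ gives

$$W(x+s)-W(x)\le\langle v,q\rangle+\langle Dz+\Delta,s\rangle+\tfrac12\|s\|_D^2+\tfrac12\|q\|_{D^{-1}}^2 .$$

We bound the terms in turn.

- By (11), $\langle v,q\rangle\le-\frac78\eta\mu\|r\|^2$.
- We have $\|Dz+\Delta\|\le2L(\|e\|+\|r\|)$. With (10) and (11), this gives $\langle Dz+\Delta,s\rangle\le-\eta\mu\|e\|^2+\frac18\eta\mu(\|e\|^2+3\|r\|^2)$.
- The last two terms sum to at most $\mu\kappa^2\eta^2\|r\|^2=\frac18\eta\mu\|r\|^2$.

Therefore

$$W(x+s)\le W(x)-\tfrac78\eta\mu\|e\|^2\le\Big(1-\frac1{10\kappa^4}\Big)W(x).$$

By (9) and induction, $\|e\|$ never exceeds $\kappa$ times its initial value. The condition $\|e\|\le\rho/(4\kappa)$ therefore persists, and (9) gives the stated rate. ∎

### Proof of Lemma 3.4

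Let $p=\pi_S(x)$, and let $Z$ be the $S\times S$ block of the Jacobian of $F$ at $p$. With $D$ as above, put $G=D^{-1}Z$. By (3), $\|Zv\|\ge\mu\|v\|$, so $\|G^{-1}\|\le\kappa=K/4$.

Let $x'=p+e'$ with $e'$ supported on $S$. By (7), $F_S(x')=\bar Dr_S(x')$. By (4), $\|\bar D-D\|\le4\kappa H\|e'\|$. Also $\|F_S(x')-Ze'\|\le\frac H2\|e'\|^2$. Combining these with (4),

$$\|r_S(x')-Ge'\|\le\big(\tfrac12+12\kappa^2\big)\frac H\mu\|e'\|^2\le\Theta\|e'\|^2,\qquad \Theta:=\frac{K^2H}\mu .$$

Let $e=x-p$, and let $\hat G$ be the matrix of difference quotients of $r_S$ with step $t$. By (4), $\|e\|\le Kt$ and $t\le K\|e\|$. Since $K\ge4$, each column of $\hat G-G$ has norm at most

$$\Theta\,\frac{\|e\|^2+(\|e\|+t)^2}{t}\le3K^2\Theta t\le3K^3\Theta\|e\| .$$

For $\|e\|\le\zeta$ we obtain $\|\hat G-G\|\le1/(2K)$, and hence $\|\hat G^{-1}\|\le2K/7$. We also have $\Theta\|e\|\le1/(2K)$.

The fixed point of the affine interpolant is $x_S-\hat G^{-1}r_S(x)$. Its error is

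$$\hat G^{-1}\big[(\hat G-G)e-(r_S(x)-Ge)\big],$$

whose norm is at most $\frac27\|e\|$. ∎

### Proof of Proposition 4.1

We use (4) and (5) with every constant weakened to $K$.

*The subroutines.* Settle returns an $S$-settled profile whenever its input $x$ lies within $\zeta$ of $\pi_S(x)$. This is the case if $\|r_S(x)\|\le\tau$. Every $S$-settled profile has $\|r_S\|\le K\delta=\tau/4$.

One step of Move, taken from an $S$-settled profile, leaves it within $\delta+K\tau/2\le\zeta$ of the new subgame equilibrium. Thus Move returns an $S$-settled profile.

*Step 2 always finds a candidate.* Let $x$ be $S$-settled and $\psi>\tau$. Suppose first that $i$ is minor, and take $y=f_i(x_{-i})$. Since $\|y-x_i\|\le\psi$, the output of Move satisfies $\|x'-x\|\le2\delta+K\psi\le2K\psi$. The map $f_i$ is $1/(8K)$-Lipschitz, so

$$\|r_i(x')\|=\|f_i(x_{-i})-f_i(x'_{-i})\|\le\psi/4 .$$

As $\|r_S(x')\|\le\tau/4$, the first candidate is accepted.

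For an arbitrary agent, let $p=\pi_{S\cup\{i\}}(x)$. By (4), $\|p_i-x_i\|\le K\psi$. Projection onto $\Omega_i$ is nonexpansive and fixes $p_i$, so some candidate has $\|y-p_i\|\le\psi/(4K^2)$. The corresponding $x'$ agrees with $p$ outside $S\cup\{i\}$, and $\pi_S(p)=p$. By (5), $\|x'-p\|\le\delta+\psi/(4K)$. Then (4) gives

$$\|r_{S\cup\{i\}}(x')\|\le\tau/4+\psi/4\le\psi/2 .$$

*Number of passes.* An agent moved in Step 2 is released in the same pass. By induction, every pass starts from an $S$-settled profile with $x_{-S}=x^0_{-S}$. Since $\pi_S(x^\star)=x^\star$, inequality (5) gives $\|x-x^\star\|\le\delta+KR$. Hence

$$\|r(x)\|\le\tau/4+K^2R\le a\tau/2. \tag{12}$$

Suppose that $m$ agents are frozen. The $j$ smallest squared residuals among them sum to at most $ja^2\tau^2/(4m)$. Step 1 therefore finds $b\ge\lfloor m/a^2\rfloor$, and Step 2 is entered only if $m<a^2$. Every pass releases at least $\max\{1,\lfloor m/a^2\rfloor\}\ge m/(2a^2)$ agents. There are thus at most $1+2a^2\ln N$ passes. Outside Step 2, each costs at most $M'$ rounds.

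*Cost of Step 2.* Every candidate lies within $K\psi$ of $x_i$, so testing it costs at most $3K(\psi/\tau)M'$ rounds. At most $2(9K^3)^d$ candidates are tested before $\psi$ halves. By (12) and $m<a^2$, the initial value of $\psi$ is at most

$$\frac\tau4+\frac{a\tau}{2\sqrt m}\le\frac{a\tau}{\sqrt m}.$$

Summing the geometric series, one execution of Step 2 costs at most $12K(9K^3)^dM'a/\sqrt m$ rounds. Different executions have different values of $m<a^2$, and $\sum_{m<a^2}m^{-1/2}\le2a$. Their total cost is at most $24K(9K^3)^dM'a^2$.

The loop ends with $\|x-x^\star\|\le\delta$, and the final corrections reduce the distance to at most $\varepsilon$. Adding the costs proves the bound. ∎

### Proof of Theorems 4.2 and 4.3 and of Corollary 4.4

Note that $K(9K^3)^d\le(9\kappa)^{3d+1}$. Lemma 3.3 gives $a=1+512\kappa^5R/\rho$, $M'\le C\kappa^4\ln^2(2\kappa)$ and $\delta\le\rho$. Lemma 3.4 gives $a=1+12\sqrt nK^9HR/\mu$, $M'\le Cn\ln(2\kappa)$ and $\delta\le\mu/H$. Substituting into Proposition 4.1 proves the theorems.

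For the corollary, leave the loop the first time that Step 1 returns $b=0$, if this occurs. Fewer than $a^2$ agents are then frozen. Apply the corrector for the current $S$ another $\lceil[\log_2(K\delta/\varepsilon)]_+\rceil$ times. The claim follows from (4) and $K\delta\le\rho$. ∎

### Proof of Theorem 4.5

For $y\in\operatorname{dom}h_i$, $g\in\mathbb R$ and $c\ge\mu$, define

$$\Psi_i(y,g,c)=\max_{|v|\le\theta}\big\{-gv-\tfrac c2v^2-h_i(y+v)+h_i(y)\big\}\ge0 .$$

The maximizer is $v_i(y,g,c)=\operatorname{sat}_\theta(\operatorname{prox}_{h_i/c}(y-g/c)-y)$. We need three facts.

(a) The map $v_i$ is 1-Lipschitz in $y$, because $I-\operatorname{prox}$ is nonexpansive.

(b) If $v=v_i(y,g,c)$ and $v'=v_i(y,g,c')$, then $|v'-v|\le|c'-c|\,|v|/\mu$. Indeed, the optimality conditions give $(cv-c'v')(v'-v)\ge0$.

(c) As in (8), $\Psi_i(y,g+q,c)\le\Psi_i(y,g,c)-v_i(y,g,c)\,q+q^2/(2\mu)$.

Put $\omega=\mu/(8\kappa)$ and

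$$c_i(x)=\inf_{y\in\Omega}\{D_i(y)+\omega\|x-y\|/\rho\}.$$

This function is at least $\mu$ and is $(\omega/\rho)$-Lipschitz. Chaining (2) along a segment gives $|D_i(x)-D_i(y)|\le\omega+\omega\|x-y\|/\rho$, so $|c_i-D_i|\le\omega$. Our Lyapunov function is

$$V(x)=\sum_i\Psi_i\big(x_i,F_i(x),c_i(x)\big).$$

Write one step of (6) as $x^+=x+\eta u$. The iterates stay in the domains of the $h_i$, and $\|u\|\le\theta\sqrt N\le\rho$. Hence $|c_i(x^+)-c_i(x)|\le\eta\omega$.

Because actions are scalar, $x_i+u_i$ minimizes the cost of agent $i$ on $[x_i-\theta,x_i+\theta]$. Comparing optimality conditions gives $u_i=v_i(x_i,F_i(x),\bar c_i)$, where $\bar c_i$ is the average of $D_i$ between $x$ and $(x_i+u_i,x_{-i})$. By (2), $|\bar c_i-c_i(x^+)|\le(2+\eta)\omega$.

Let $w_i=v_i(x_i^+,F_i(x),c_i(x^+))$. By (b) and then (a),

$$|w_i-u_i|\le\Big(\frac{2+\eta}{8\kappa}+\eta\Big)|u_i|\le\frac{0.4}{\kappa}|u_i|. \tag{13}$$

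In particular, $w_i$ and $u_i$ have the same sign. Convexity then gives $h_i(x_i^++w_i)-h_i(x_i^+)\ge h_i(x_i+w_i)-h_i(x_i)$, and consequently

$$\Psi_i\big(x_i^+,F_i(x),c_i(x^+)\big)\le\Psi_i\big(x_i,F_i(x),c_i(x)\big)+\tfrac12\eta\omega w_i^2 .$$

Put $q=F(x^+)-F(x)$, so that $\langle q,u\rangle\ge\eta\mu\|u\|^2$ and $\|q\|\le\eta L\|u\|$. By (c) and (13),

$$V(x^+)-V(x)\le-\langle w,q\rangle+\frac{\|q\|^2}{2\mu}+\frac{\eta\omega}2\|w\|^2\le-\eta\mu\Big(1-0.4-\frac1{16}-\frac{1.96}{16}\Big)\|u\|^2 .$$

The bracket exceeds $0.4$. Since $V\ge0$ and $V(x^0)\le\theta\|F(x^0)+\xi\|_1$,

$$\sum_k\|u^k\|^2\le20\kappa^2\theta\,\|F(x^0)+\xi\|_1/\mu .$$

Some $j\le k_0$ therefore has $\|u^j\|\le\theta/(16\kappa^3)$. No agent is saturated at that step, so $u^j=-r(x^j)$. By (4), $\|x^j-x^\star\|\le\theta/(4\kappa^2)$.

By Lemma 3.3, the unsaturated iteration from $x^j$ stays within $\theta/(4\kappa)$ of $x^\star$. By (4), its residuals are at most $3\theta/4$. It therefore coincides with (6) from step $j$ on, and Lemma 3.3 gives the rate. ∎

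### Proof of Proposition 4.6

Let $(Ax)_i=x_i+2x_{i+1}$, so that $\langle Ax,x\rangle=(x_1+x_2+x_3)^2$. The pseudo-gradient is $Ax+\lambda^2x$ plus the gradient of a convex function with bounded second and third derivatives. Assumption 2.2 thus holds with $\mu=\lambda^2$, and $x^\star=0$.

Near $0$ the iteration is linear. Two of its eigenvalues are $1-\eta(\lambda^2\pm\mathrm i\sqrt3)/(1+\lambda^2)$. For $\lambda<1$ and $\eta\ge\lambda^2$ their modulus exceeds one, so $0$ is unstable.

Now let $\eta<\lambda^2$. The constants in $O(\cdot)$ below do not depend on $\lambda$ or $\eta$. The reactions are $f_i=-(2x_{i+1}+\lambda\beta_i)/(1+\lambda^2)$, where $\beta$ is uniformly bounded. On bounded sets,

$$\beta=\big(3\varphi(7x_3-6x_2),\ 0,\ 7\varphi(-11x_1)\big)+O(\lambda).$$

Let $P$ project onto the plane $\sum_ix_i=0$, and put $\alpha(x)=\sqrt{2/3}\,\|Px\|$. Start in this plane with $\alpha=1$. Each step multiplies $\sum_ix_i$ by $1-\eta(1+2/(1+\lambda^2))$ and adds $O(\eta\lambda)$. This sum therefore stays $O(\lambda)$ forever.

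On the plane, $\dot x=-Ax$ is a rotation of period $T=2\pi/\sqrt3$. Its coordinates are sinusoids of amplitude $\alpha$, with phases $2\pi/3$ apart. On bounded sets, one step changes $\|Px\|^2$ by $-2\eta\lambda\langle Px,\beta\rangle+O(\eta\lambda^2)$.

Over a block of $\lceil T/\eta\rceil$ steps, the iterates follow the rotation within $O(\lambda)$, by Gronwall's inequality. If the block starts with $\alpha\le2$, it therefore changes $\|Px\|^2$ by $\lambda I(\alpha)+O(\lambda^2)$, where

$$I(\alpha)=-2\int_0^T\big[3x_1\varphi(7x_3-6x_2)+7x_3\varphi(-11x_1)\big]\,dt$$

is evaluated along the rotation of amplitude $\alpha$.

At $\alpha=1$ the second term vanishes. The sinusoid $\ell=7x_3-6x_2$ has amplitude $\sqrt{127}>11$, and $x_1=-\ell/254+c\,\dot\ell$ for a constant $c$. Hence

$$I(1)=\frac6{254}\int_0^T\ell\,\varphi(\ell)\,dt>0 .$$

By continuity, $I$ is bounded below by a positive constant on some band $|\alpha-1|\le\sigma<1$. For small $\lambda$, the amplitude increases over every block that starts in this band.

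Finally, every step takes $\alpha$ to at least $(1-\eta\lambda^2)\alpha-O(\eta\lambda)$, wherever it starts. A block that starts above the band cannot end below it. Thus $\alpha\ge1-\sigma$ at the start of every block, and the trajectory does not converge to $0$. ∎
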